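# Elementary proofs of the fundamental limits of quantum extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong et al. established two limits on quantum extreme learning machines (QELMs). The dimension of the space of predictions is at most $\min\{M,|\Omega|,4^{n_o}\}$, and four different mechanisms force the readout to concentrate. Here we give elementary, self-contained proofs of both. The expressivity bound follows from one factorization of a linear map. The concentration bounds require neither Haar integration formulas nor an imported entropy-contraction theorem. In particular, the bound for noise, which had the deepest prerequisites, follows with its exact constant from a fourth-moment induction and convexity. We also sharpen the bound for global measurements and correct the printed statement of the bound for random reservoirs.

## I. Introduction

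A QELM passes an encoded input through a fixed quantum system and fits a linear model to the measured expectation values. Since the fit is a convex problem, the main questions are which functions the model can represent and whether its features can be resolved with a reasonable number of measurements.

Xiong et al. [1] address these questions with an expressivity bound (their Theorem 1) and a concentration result covering randomness, entanglement, global measurements and noise (their Theorems 2–6). Both are headline claims of that work, so we prove all six statements and keep their numbering.

The expressivity bound builds on the Fourier description of quantum models [2]. Ref. [1] motivates it by counting dimensions. Its proof identifies the expressivity with the rank of a matrix of Fourier coefficients and then factors that matrix in the Pauli basis. Related linear descriptions of QELMs appear in Refs. [3, 4], and Eq. (3.19) of Ref. [4] is a rank bound of the same type.

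The concentration result adapts methods for barren plateaus and quantum kernels [5, 6], and it has two substantial external inputs. The first is the formula for second Haar moments. The second is the contraction of the 2-Rényi relative entropy under Pauli noise, taken from Ref. [6]. Contraction estimates of this kind [7] rest on tensorization results and logarithmic Sobolev inequalities [8, 9]. The shortest earlier route we know uses qubit hypercontractivity [10, 11], whose proof combines King's norm inequality for block matrices [12] with the classical two-point inequality.

This work removes both inputs. For the first we use a symmetry argument of Müller, Dahlsten and Vedral [13], together with the sign cancellation familiar from Pauli twirling [14]. For the second we adapt the classical inductive proof of Bonami's lemma [15] to Pauli matrices. The observation that makes this work is that a non-sharp estimate at the single noise strength $1/2$ is enough. Convexity then gives every other strength, with exactly the constant of Ref. [1].

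The gains are of different kinds, as Table I shows. The proof of Theorem 6 is, to our knowledge, more elementary than any earlier one, and it is what makes the concentration result elementary as a whole. For Theorem 1 we remove steps, but the idea is still the dimension count of Ref. [1]. For Theorem 4 we claim no simplification.

| Result | Proof in Ref. [1] | Proof here |
|---|---|---|
| Expressivity (Thm. 1) | Coefficient matrices, orthogonality of modes, Pauli expansion | One composition of linear maps |
| Randomness (Thms. 2, 3) | Second Haar moment formula | Symmetry and Parseval's identity |
| Entanglement (Thm. 4) | Pinsker's inequality | The same, proved in the case needed |
| Global measurements (Thm. 5) | A separate chain of norm estimates | One-qubit case of the randomness lemma |
| Noise (Thm. 6) | Cited Rényi contraction theorem | Cauchy–Schwarz, AM–GM and convexity |

**Table I.** Ingredients of the original and present proofs.

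## II. Background

We use the model of Ref. [1], with $n_a$ accessible qubits among $n$ qubits in total. Write $d_a=2^{n_a}$ and $d=2^n$.

1. **Encoding.** An input $x$ prepares the accessible state $\rho(x)=U(x)\rho_0U(x)^\dagger$. The state $\rho_0$ may be mixed.
2. **Reservoir.** A unitary $U_R$ produces $\tilde\rho(x)=U_R(\rho(x)\otimes|0\rangle\langle0|)U_R^\dagger$.
3. **Readout.** Hermitian observables $O_1,\dots,O_M$, supported on a common set of $n_o$ measured qubits, give the features $\langle O_k\rangle_x=\operatorname{Tr}[O_k\tilde\rho(x)]$.
4. **Prediction.** Weights $\eta\in\mathbb R^M$ give $f_\eta(x)=\sum_k\eta_k\langle O_k\rangle_x$.

Every observable can be pulled back to the accessible qubits:
$$
\langle O\rangle_x=\operatorname{Tr}[\tilde O\rho(x)],\qquad
\tilde O=(I\otimes\langle0|)\,U_R^\dagger OU_R\,(I\otimes|0\rangle),\qquad
\|\tilde O\|_\infty\le\|O\|_\infty. \tag{1}
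$$
In the notation of Ref. [1], $\tilde O=\widetilde O_\Lambda$ and $\|O\|_\infty=\|\Lambda(O)\|_\infty$.

## III. Fourier decomposition analysis

Let $U(x)=e^{iHx}$, where $H$ has eigenvalues $\lambda_1,\dots,\lambda_{d_a}$. The set of achievable frequencies is $\Omega=\{\lambda_j-\lambda_k\}$. For vector inputs with $U(x)=\bigotimes_l e^{iH_lx_l}$, the $\lambda_j$ are vectors of joint eigenvalues and $\omega x$ denotes a scalar product.

**Definition 1** (Fourier-expressivity [1])**.** $\mathcal F[f_\eta]$ is the least number of real functions whose span contains every prediction. Equivalently, it is the rank of the linear map $\eta\mapsto f_\eta$.

**Theorem 1** (Upper bound on Fourier-expressivity)**.** *For this encoding,*
$$
\mathcal F[f_\eta]\le\min\{M,|\Omega|,4^{n_o}\},\qquad |\Omega|\le4^{n_a}.
$$

The three numbers bound the dimensions of the spaces of weights, of trigonometric polynomials and of observables. The proof, in Appendix A, computes no Fourier coefficient and does not use linear independence of the modes. It therefore also applies on finite input sets, where independence can fail.

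## IV. Exponential concentration in QELMs

### A. Definitions

For a random unitary $U$ and a Haar random unitary $V$ of the same size, define
$$
\mathcal A_U(\cdot)=\mathbb E\big[V^{\otimes2}(\cdot)V^{\dagger\otimes2}\big]-\mathbb E\big[U^{\otimes2}(\cdot)U^{\dagger\otimes2}\big].
$$
The diamond norm $\varepsilon_U=\|\mathcal A_U\|_\diamond$ measures the distance from a 2-design [5]. For every state $\rho$ it satisfies $\|\mathcal A_U(\rho^{\otimes2})\|_1\le\varepsilon_U\le2$.

For a state $\rho$ in dimension $D$, the relative entropy and the sandwiched 2-Rényi relative entropy to the maximally mixed state are
$$
S(\rho\|I/D)=\operatorname{Tr}[\rho\log_2(D\rho)],\qquad
S_2(\rho\|I/D)=\log_2\big(D\operatorname{Tr}[\rho^2]\big).
$$
Below, $O$ is Hermitian and $\delta>0$. All results of this section are proved in Appendix B.

### B. Haar-expressivity-induced concentration

The bounds for the encoding and the reservoir share the expression
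$$
G_D(B,\varepsilon)=\frac{\operatorname{Tr}[B]^2+\operatorname{Tr}[B^2]}{D(D+1)}+\varepsilon\|B\|_\infty^2 .
$$

**Theorem 2** (Random encodings)**.** *For any unitary encoding and any distribution of inputs,*
$$
\Pr_x\big[|\langle O\rangle_x-\mathbb E_x\langle O\rangle_x|\ge\delta\big]\le\frac{G_{d_a}(\tilde O,\varepsilon_{U(x)})}{\delta^2}.
$$

Replacing $\|\tilde O\|_\infty$ by its upper bound $\|O\|_\infty$ gives the statement in Ref. [1].

**Theorem 3** (Random reservoirs)**.** *Fix an input, let $U_R$ be random, and put $\mu=\operatorname{Tr}[O]/d$. Then*
$$
\Pr_{U_R}\big[|\langle O\rangle_x-\mathbb E_{U_R}\langle O\rangle_x|\ge\delta\big]\le\frac{G_d(O,\varepsilon_{U_R})}{\delta^2}, \tag{2}
$$
$$
\Pr_{U_R}\big[|\langle O\rangle_x-\mu|\ge\delta\big]\le\frac{G_d(O-\mu I,\varepsilon_{U_R})}{\delta^2}. \tag{3}
$$

For a non-identity Pauli observable, both numerators equal $1/(d+1)+\varepsilon_{U_R}$, as in Ref. [1]. For general observables, the printed statement needs two corrections. In both counterexamples below, the state entering the reservoir is $|0\cdots0\rangle$.

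*The norm must be squared.* Ref. [1] prints $\varepsilon\|O\|_\infty$, although its proof gives $\varepsilon\|O\|_\infty^2$. Take $U_R$ uniform on $\{I,X_1\}$, $O=4Z_1$ and $\delta=4$. The event has probability one under either centring, while the printed bound is at most $1/3+1/2$.

*Centring at $\mu$ requires a change in the bound.* The appendix of Ref. [1] centres at the ensemble mean, as in Eq. (2), but its main text centres at $\mu$ with the same right-hand side. Take $n=3$, $U_R=I$, $O=I-2|000\rangle\langle000|$ and $\delta=7/4$. The deviation from $\mu$ is exactly $\delta$, yet $G_d(O,\varepsilon_{U_R})\le44/72+2<\delta^2$. With the norm squared, the main-text form does follow from Eq. (3) when $O$ is traceless or $\varepsilon_{U_R}=0$.

### C. Entanglement-induced concentration

A local observable sees only a reduced state, which entanglement can bring close to maximally mixed.

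**Theorem 4** (Entanglement)**.** *Let $O=B\otimes I$, with $B$ acting on $k$ qubits, and let $\tilde\rho_k(x)$ be the reduced state on those qubits. Then*
$$
\Big|\langle O\rangle_x-\frac{\operatorname{Tr}[O]}{d}\Big|\le\|B\|_\infty\sqrt{2\ln2\;S\big(\tilde\rho_k(x)\|I/2^k\big)} .
$$

### D. Global-measurement-induced concentration

A global projector can concentrate even when no entanglement is present.

**Theorem 5** (Global measurements)**.** *Let $\rho_0=\bigotimes_k\rho_0^{(k)}$, $U(x)=\bigotimes_kU_k(x_k)$ and $U_R=\bigotimes_kV_k$ be products over single qubits, with independent inputs $x_k$. Let $O=|m\rangle\langle m|$ with $|m\rangle=|m_1\cdots m_n\rangle$. Put*
$$
\varepsilon_k=\big\|\mathcal A_{U_k(x_k)}\big((\rho_0^{(k)})^{\otimes2}\big)\big\|_1,\qquad
\alpha=\prod_{j>n_a}|\langle m_j|V_j|0\rangle|^4 .
$$
*Then*
$$
\Pr_x\big[|\langle O\rangle_x-\mathbb E_x\langle O\rangle_x|\ge\delta\big]\le\frac{\alpha}{\delta^2}\prod_{k=1}^{n_a}\Big(\frac13+\varepsilon_k\Big).
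$$

The corresponding factor in Ref. [1] is $\big(\tfrac13+\varepsilon_k(\varepsilon_k+\sqrt{4/3})\big)^{1/2}=\tfrac1{\sqrt3}+\varepsilon_k$, so Theorem 5 is stronger.

### E. Noise-induced concentration

Let $\mathcal N$ apply to each accessible qubit a Pauli channel, which fixes $I$ and multiplies $X,Y,Z$ by $q_X,q_Y,q_Z$. Suppose that $q=\max\{|q_X|,|q_Y|,|q_Z|\}<1$. We now take the encoded state to be
$$
\rho(x)=\mathcal N\circ\mathcal U_L\circ\mathcal N\circ\cdots\circ\mathcal U_1\circ\mathcal N(\rho_0),
$$
where the $\mathcal U_l$ are arbitrary input-dependent unitary channels. Equation (1) still holds.

**Theorem 6** (Noise)**.** *With $b=1/(2\ln2)$,*
$$
\Big|\langle O\rangle_x-\frac{\operatorname{Tr}[\tilde O]}{d_a}\Big|\le\|O\|_\infty\Big(\frac1b\,q^{b(L+1)}\,S_2(\rho_0\|I/d_a)\Big)^{1/2}.
$$

The proof also accounts for the exponent. Depolarizing every qubit with parameter $1/2$ reduces $S_2$ by at least half. By convexity, parameter $q=2^{-t}$ then multiplies $S_2$ by at most $e^{-t/2}$, which is $q^b$.

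## V. Discussion

The two limits found in Ref. [1] have elementary causes. The expressivity bound reflects only the linearity of the readout. The concentration bounds for randomness, global measurements and noise all concern the sum of the squared Pauli expectation values of a state. Haar random unitaries spread this sum evenly over the non-identity Pauli strings on average, while noise shrinks it.

We have not optimized the noise exponent. Sharp hypercontractivity [10, 11] and Hölder's inequality would replace $q^b$ by the smaller factor $2q^2/(1+q^2)$, at the price of the machinery avoided here. That sharper estimate is not needed to obtain Theorem 6 at full strength.

## References

[1] W. Xiong, G. Facelli, M. Sahebi, O. Agnel, T. Chotibut, S. Thanasilp and Z. Holmes, *On fundamental aspects of quantum extreme learning machines*, arXiv:2312.15124.

[2] M. Schuld, R. Sweke and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

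[3] L. Innocenti et al., *Potential and limitations of quantum extreme learning machines*, Commun. Phys. **6**, 118 (2023).

[4] M. Gross and H.-M. Rieser, *Theory and interpretability of Quantum Extreme Learning Machines: a Pauli transfer matrix approach*, arXiv:2602.18377.

[5] Z. Holmes, K. Sharma, M. Cerezo and P. J. Coles, PRX Quantum **3**, 010313 (2022).

[6] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, *Exponential concentration in quantum kernel methods*, arXiv:2208.11060.

[7] S. Wang et al., *Noise-induced barren plateaus in variational quantum algorithms*, arXiv:2007.14384.

[8] C. Hirche, C. Rouzé and D. Stilck França, *On contraction coefficients, partial orders and approximation of capacities for quantum channels*, arXiv:2011.05949.

[9] A. Müller-Hermes and D. Stilck França, *Sandwiched Rényi convergence for quantum evolutions*, arXiv:1607.00041.

[10] A. Montanaro and T. J. Osborne, *Quantum boolean functions*, arXiv:0810.2435.

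[11] C. King, *Hypercontractivity for semigroups of unital qubit channels*, arXiv:1210.8412.

[12] C. King, *Inequalities for trace norms of 2×2 block matrices*, Commun. Math. Phys. **242**, 531 (2003).

[13] M. P. Müller, O. C. O. Dahlsten and V. Vedral, *Unifying typical entanglement and coin tossing: on randomization in probabilistic theories*, arXiv:1107.6029.

[14] C. Dankert, R. Cleve, J. Emerson and E. Livine, Phys. Rev. A **80**, 012304 (2009).

[15] A. Bonami, Ann. Inst. Fourier **20**(2), 335 (1970). For the inductive proof see Theorem 43 in L.-Y. Tan's notes *Analysis of Boolean Functions*, arXiv:1205.0314.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Chapter 2.

## Appendix A: Upper bound on Fourier-expressivity

*Proof of Theorem 1.* Let $\mathcal T$ be the real span of $\cos\omega x$ and $\sin\omega x$ for $\omega\in\Omega$. Since $\Omega=-\Omega$, we have $\dim\mathcal T\le|\Omega|$.

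In an eigenbasis of $H$, the entries of $\rho(x)$ are $e^{i(\lambda_j-\lambda_k)x}(\rho_0)_{jk}$. Any expectation value is a real-valued linear combination of these entries, so it lies in $\mathcal T$. Hence $\eta\mapsto f_\eta$ factors as
$$
\mathbb R^M\xrightarrow{\ \eta\,\mapsto\,\sum_k\eta_kO_k\ }\operatorname{Herm}(\mathbb C^{2^{n_o}})\xrightarrow{\ O\,\mapsto\,\langle O\rangle_x\ }\mathcal T .
$$
Its rank is at most the real dimension of each of these spaces, and therefore at most $\min\{M,4^{n_o},|\Omega|\}$. Finally, $|\Omega|\le4^{n_a}$ because there are $4^{n_a}$ pairs $(j,k)$. ∎

## Appendix B: Sources of exponential concentration

The lemmas below concern any register of qubits, of dimension $D$. We write $\tau=\operatorname{Tr}/D$ for its normalized trace. The Pauli strings are an orthonormal basis of the Hermitian matrices for the inner product $\tau(AB)$. Parseval's identity therefore gives, for any state $\rho$,
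$$
\Phi(\rho):=D\operatorname{Tr}[\rho^2]=\sum_P\operatorname{Tr}[P\rho]^2,\qquad 1\le\Phi(\rho)\le D. \tag{B1}
$$
Note that $S_2(\rho\|I/D)=\log_2\Phi(\rho)$.

### 1. Haar-expressivity-induced concentration

**Lemma 1** (Second moment)**.** *For a random unitary $U$, a state $\rho$ and a Hermitian matrix $B$,*
$$
\mathbb E\big(\operatorname{Tr}[BU\rho U^\dagger]^2\big)\le G_D\big(B,\|\mathcal A_U(\rho^{\otimes2})\|_1\big).
$$

*Proof.* Let $V$ be Haar random and put $r_P=\operatorname{Tr}[PV\rho V^\dagger]$, so that $r_I=1$. We use only that $WV$ has the same distribution as $V$ for every fixed unitary $W$.

If $P\ne Q$, some Pauli string $W$ anticommutes with exactly one of them. Replacing $V$ by $WV$ changes the sign of $r_Pr_Q$, so $\mathbb E[r_Pr_Q]=0$.

All strings $P\ne I$ are unitarily conjugate, since each has the eigenvalues $\pm1$ with equal multiplicity. Thus $v=\mathbb E[r_P^2]$ is the same for all of them. Equation (B1) gives $1+(D^2-1)v\le D$, so $v\le1/(D+1)$.

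Writing $B=\sum_Pc_PP$, we obtain
$$
\mathbb E\big(\operatorname{Tr}[BV\rho V^\dagger]^2\big)=c_I^2+v\sum_{P\ne I}c_P^2\le\frac{Dc_I^2+\sum_Pc_P^2}{D+1}=\frac{\operatorname{Tr}[B]^2+\operatorname{Tr}[B^2]}{D(D+1)},
$$
where the last step uses $c_I=\tau(B)$ and $\sum_Pc_P^2=\tau(B^2)$. The second moments for $V$ and $U$ differ by $\operatorname{Tr}[B^{\otimes2}\mathcal A_U(\rho^{\otimes2})]$, whose modulus is at most $\|B\|_\infty^2\|\mathcal A_U(\rho^{\otimes2})\|_1$. ∎

*Proof of Theorems 2 and 3.* For a real random variable $f$, both $\Pr[|f-\mathbb Ef|\ge\delta]$ and $\Pr[|f|\ge\delta]$ are at most $\mathbb E[f^2]/\delta^2$. For Theorem 2, apply Lemma 1 to $U(x)$, $\rho_0$ and $\tilde O$. For Theorem 3, apply it to $U_R$ and $\rho(x)\otimes|0\rangle\langle0|$, with $B=O$ for Eq. (2) and $B=O-\mu I$ for Eq. (3). ∎

### 2. Entanglement-induced concentration

Only the commuting case of Pinsker's inequality is needed. We include its standard proof [16].

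**Lemma 2** (Pinsker)**.** *For a state $\rho$ and a Hermitian matrix $B$,*
$$
|\operatorname{Tr}[B\rho]-\tau(B)|^2\le2\ln2\,\|B\|_\infty^2\,S(\rho\|I/D)\le2\|B\|_\infty^2\ln\Phi(\rho).
$$

*Proof.* Let $u$ be chosen uniformly among the $D$ eigenvalues of $D\rho$, so that $\mathbb Eu=1$. Taking traces in an eigenbasis of $\rho$ gives $|\operatorname{Tr}[B\rho]-\tau(B)|\le\|B\|_\infty\mathbb E|u-1|$.

The function $u\ln u-u+1-\frac{3(u-1)^2}{2(u+2)}$ and its derivative vanish at $u=1$. Its second derivative is $1/u-27/(u+2)^3$, which is nonnegative by AM–GM. The function is therefore nonnegative, and
$$
(\mathbb E|u-1|)^2\le\mathbb E\Big[\frac{u+2}{3}\Big]\,\mathbb E\Big[\frac{3(u-1)^2}{u+2}\Big]\le2\,\mathbb E[u\ln u]\le2\ln\mathbb E[u^2].
$$
The first step is Cauchy–Schwarz, and the last is Jensen's inequality with weights $u$. It remains to note that $\mathbb E[u\ln u]=\ln2\cdot S(\rho\|I/D)$ and $\mathbb E[u^2]=\Phi(\rho)$. ∎

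*Proof of Theorem 4.* Apply Lemma 2 to $\tilde\rho_k(x)$, using $\tau(B)=\operatorname{Tr}[O]/d$. ∎

### 3. Global-measurement-induced concentration

*Proof of Theorem 5.* With the rank-one projectors $B_k=V_k^\dagger|m_k\rangle\langle m_k|V_k$,
$$
\langle O\rangle_x^2=\alpha\prod_{k=1}^{n_a}\operatorname{Tr}\big[B_kU_k(x_k)\rho_0^{(k)}U_k(x_k)^\dagger\big]^2 .
$$
The factors are independent. By Lemma 1, the $k$th has mean at most $G_2(B_k,\varepsilon_k)=\frac13+\varepsilon_k$. Chebyshev's inequality completes the proof. ∎

### 4. Noise-induced concentration

For $0\le s\le1$, let $T_s$ apply the depolarizing channel $A\mapsto sA+(1-s)\operatorname{Tr}[A]I/2$ to every qubit. Then $T_sP=s^{|P|}P$, where $|P|$ counts the non-identity factors of $P$. In particular, $T_s$ is self-adjoint and $T_sT_{s'}=T_{ss'}$. We abbreviate $T=T_{1/2}$.

The next lemma is a non-sharp special case of the inequality of Ref. [10]. We prove it directly.

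**Lemma 3** (Fourth moment)**.** *For every Hermitian $A$, $\ \tau\big((TA)^4\big)\le\tau(A^2)^2$.*

*Proof.* We use induction on the number of qubits. With no qubits, $A$ is a real number and equality holds.

Otherwise write $A=\sum_{i=0}^3\sigma_i\otimes A_i$, where $(\sigma_0,\dots,\sigma_3)=(I,X,Y,Z)$ and the $A_i$ are Hermitian. Then $TA=\sum_i\sigma_i\otimes B_i$, with $B_0=TA_0$ and $B_i=\frac12TA_i$ for $i\ge1$. Put $a_i=\tau(A_i^2)^{1/2}$ and $\beta_i=\tau(B_i^4)^{1/4}$. Then $\tau(A^2)=\sum_ia_i^2$, and the induction hypothesis gives
$$
\beta_0\le a_0,\qquad\beta_i\le a_i/2\quad(i=1,2,3). \tag{B2}
$$

Now expand
$$
\tau\big((TA)^4\big)=\sum_{i,j,k,l}\tau(\sigma_i\sigma_j\sigma_k\sigma_l)\,\tau(B_iB_jB_kB_l).
$$
The first factor has modulus one if the indices are all equal, form two pairs, or are all different. Otherwise it vanishes. For the second factor, two applications of Cauchy–Schwarz give
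$$
|\tau(B_iB_jB_kB_l)|\le\tau(B_i^2B_j^2)^{1/2}\,\tau(B_k^2B_l^2)^{1/2}\le\beta_i\beta_j\beta_k\beta_l .
$$
Consequently,
$$
\begin{aligned}
\tau\big((TA)^4\big)&\le\sum_i\beta_i^4+6\sum_{i<j}\beta_i^2\beta_j^2+24\,\beta_0\beta_1\beta_2\beta_3\\
&\le\sum_ia_i^4+\frac32\sum_{i<j}a_i^2a_j^2+3\,a_0a_1a_2a_3\\
&\le\sum_ia_i^4+2\sum_{i<j}a_i^2a_j^2=\tau(A^2)^2 .
\end{aligned}
$$
The second line uses Eq. (B2). The third uses AM–GM on six terms, namely $6a_0a_1a_2a_3\le\sum_{i<j}a_i^2a_j^2$. ∎

**Lemma 4** (Contraction under noise)**.** *For every state $\rho$, $\ \ln\Phi(\mathcal N\rho)\le q^b\ln\Phi(\rho)$.*

*Proof.* We first treat $T$. Put $A=D\rho$ and $C=T(TA)$. Self-adjointness gives $\Phi(T\rho)=\tau\big((TA)^2\big)=\operatorname{Tr}[\rho C]$. Hence
$$
\Phi(T\rho)^2\le\operatorname{Tr}[\rho C^2]=\tau(AC^2)\le\tau(A^2)^{1/2}\,\tau(C^4)^{1/2}\le\Phi(\rho)^{1/2}\,\Phi(T\rho).
$$
The three inequalities are nonnegativity of a variance, Cauchy–Schwarz, and Lemma 3 applied to $TA$. Dividing by $\Phi(T\rho)\ge1$, we find that every state satisfies
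$$
\ln\Phi(T\rho)\le\tfrac12\ln\Phi(\rho). \tag{B3}
$$

Next, for $t\ge0$ define
$$
h(t)=\ln\Phi(T_{2^{-t}}\rho)=\ln\sum_P4^{-t|P|}\operatorname{Tr}[P\rho]^2 .
$$
This function is nonnegative, and it is convex because it is the logarithm of a sum of exponentials with nonnegative coefficients. Equation (B3), applied to the state $T_{2^{-j}}\rho$, gives $h(j+1)\le h(j)/2$ for every integer $j\ge0$. For $t=j+u$ with $0\le u<1$, it follows that
$$
h(t)\le(1-u)h(j)+u\,h(j+1)\le\Big(1-\frac u2\Big)2^{-j}h(0)\le e^{-t/2}h(0),
$$
where the last step uses $1-u/2\le e^{-u/2}$ and $1/2\le e^{-1/2}$.

Finally, $\mathcal N$ multiplies $\operatorname{Tr}[P\rho]$ by a number of modulus at most $q^{|P|}$. Thus $\Phi(\mathcal N\rho)\le\Phi(T_q\rho)$ by Eq. (B1). If $q>0$, take $t=\log_2(1/q)$, so that $T_{2^{-t}}=T_q$ and $e^{-t/2}=q^b$. If $q=0$, then $\mathcal N\rho=I/D$ and both sides of the claim vanish. ∎

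*Proof of Theorem 6.* Unitary channels preserve $\Phi$, and the encoding contains $L+1$ noise layers. Lemma 4 therefore gives $\ln\Phi(\rho(x))\le q^{b(L+1)}\ln\Phi(\rho_0)$. By Eq. (1) and Lemma 2,
$$
\Big|\langle O\rangle_x-\frac{\operatorname{Tr}[\tilde O]}{d_a}\Big|^2\le2\|O\|_\infty^2\,q^{b(L+1)}\ln\Phi(\rho_0)=\|O\|_\infty^2\,\frac1b\,q^{b(L+1)}\,S_2(\rho_0\|I/d_a).
$$
Taking square roots completes the proof. ∎
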